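# Which Instances Are Bad for k-Means++?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunsch and Röglin constructed instances on which k-means++ seeding almost never achieves a constant approximation ratio. We determine which point sets behave in this way. The answer depends only on the *elbow curve*, the sequence of optimal costs for $1,2,3,\dots$ centers. On a class of point sets, k-means++ is an $O(1)$-approximation with constant probability for every $k$ if and only if an explicit functional of this curve stays bounded. For a single $k$, the same functional describes the ratio reached with probability $e^{-\Theta(M)}$ for every $M\ge1$, and hence the effect of restarts. Up to constants, it is an upper bound on every instance, and it is a lower bound once suitable points are repeated a constant number of times.

## 1 Introduction

Let $X$ be a finite multiset in $\mathbb R^d$. The *potential*, or cost, of $P\subseteq X$ with respect to a set $S$ of centers is $\Phi(P,S)=\sum_{x\in P}\min_{c\in S}\|x-c\|^2$. The *$k$-means problem* asks for $k$ centers that minimize $\Phi(X,S)$. We write $\Phi^*_j$ for the optimum with $j$ centers and call $(\Phi^*_j)_{j\ge1}$ the *elbow curve* of $X$. The optimal cost of $P$ with one center is denoted by $\varphi(P)$. An *instance* is a pair $(X,k)$ with $k\ge2$ and $\Phi_k^*>0$.

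The seeding method k-means++ of Arthur and Vassilvitskii [3] works as follows.

1. The first center is a uniformly random point of $X$.
2. Each further center is a point of $X$, drawn with probability proportional to its squared distance from the centers drawn before.

Let $\Phi_j$ be the potential of $X$ after $j$ draws. The *ratio* of a run is $\Phi_k/\Phi_k^*$. All our statements concern this seeding, without subsequent Lloyd iterations.

**Previous work.** The worst-case expected ratio is $\Theta(\log k)$ [3]. Better constants were given in [8, 7], and Reddy [10] found the exact value, which is $2\log k+O(1)$. Drawing a constant factor more than $k$ centers gives a constant ratio [1, 12, 8].

The authors of [1, 3] asked whether exactly $k$ draws give a constant ratio with constant probability, in which case a few restarts would remove the logarithm. Brunsch and Röglin [5] refuted this. Their instances consist of $k$ congruent simplices at a carefully tuned distance $\Delta$, and the success probability is at most $\exp(-k^{1-o(1)})$. They asked whether low dimension helps. Bhattacharya, Jaiswal, and Ailon [4] then found bad instances in the plane.

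Some sufficient conditions for success are known. Ostrovsky et al. [9] analyze a closely related seeding when $\Phi^*_k$ is much smaller than $\Phi^*_{k-1}$. Rozhoň [11], whose work is closest to ours, shows that on every point set k-means++ achieves a constant ratio with constant probability for most $k$ in any range $[K,2K)$. His proof bounds the expected number of wasted centers by $5\sum_{j<k}\Phi^*_k/\Phi^*_j$. These results leave open what distinguishes the bad instances from the good ones.

**Our contribution.** We give a condition that is both necessary and sufficient. For an instance $(X,k)$ and $t\ge0$ let

$$u(t)=\max_{1\le b<k}\; b\cdot e^{-t\,\Phi^*_{k-b}/b},\qquad v(t)=\min_{i\ge0}\;\bigl(i+t\,\Phi^*_{k+i}\bigr),$$

where $b$ and $i$ are integers. Both functions are continuous, $u$ decreases strictly to $0$, and $v$ is nondecreasing and vanishes only at $0$. So they meet at a unique $\tau>0$. For $A,M\ge1$ put

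$$m=u(\tau)=v(\tau),\qquad \Lambda_A=\log\frac{u(\tau/A)}{m},\qquad h(M)=\bigl|\{j\ge k:\tau\Phi^*_j>M\}\bigr|,$$

and define

$$\rho_A(X,k,M)=1+\frac{\min\{m,h(M)\}\cdot\Lambda_A}{\tau\,\Phi^*_k}\,. \tag{1}$$

To interpret this, think of k-means++ as running in continuous time. Then $u(t)$ estimates the number of clusters still missed at time $t$, and $v(t)$ the number of centers wasted. The centers run out when the two balance. A typical missed cluster costs up to about $\Lambda_A/\tau$, and $h(M)$ limits the waste in a run that is lucky to the extent $e^{-M}$.

A *$B$-copy* of $X$ is a multiset in which each point of $X$ is repeated between $1$ and $B$ times.

**Theorem 1.**

1. *For every $B\ge1$ there is an $A$ with the following property. For every instance $(X,k)$, every $M\ge1$, and every $B$-copy of $X$ (including $X$ itself), k-means++ achieves ratio at most $A\cdot\rho_A(X,k,M)$ on the copy with probability at least $e^{-AM}$.*
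2. *For every $A\ge1$ there is a $B$ with the following property. For every instance $(X,k)$ and every $M\ge1$, there is a $B$-copy of $X$ on which k-means++ achieves ratio below $\rho_A(X,k,M)/B$ with probability at most $e^{-M}$.*

With $M=\Theta(\log k)$, the theorem identifies the classes of instances for which polynomially many restarts give a constant ratio on all bounded copies.

For an illustration, take the instances of [5] with $\Delta$ large and $\Delta^2\le k$. There $\Phi^*_{k-b}=\Theta(k^2+bk\Delta^2)$, and $\Phi^*_{k+i}=\Theta(k^2)$ for $i\le k$. This gives $m=\Theta(k\log\Delta/\Delta^2)$. For $A\ge2$ we get $\rho_A=\Theta(\log\Delta)$ while $M$ is below a small multiple of $m$, and $\rho_A=1$ once $M$ exceeds a large multiple.

For a single $k$, no criterion that ignores constant factors can do without copies: repeating some points 32 times can raise the typical ratio from $2$ to $\Omega(\log k)$ (Appendix B). When all $k$ are considered, copies become unnecessary. Call $X$ *$D$-good* if $\Pr[\Phi_k\le D\Phi^*_k]\ge1/D$ for every $k\ge 1$ with $\Phi_k^*>0$.

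**Theorem 2.** *For every class $\mathcal X$ of point sets the following are equivalent.*

1. *There is a $D$ such that every $X\in\mathcal X$ is $D$-good.*
2. *For every $A\ge1$ there is an $M\ge1$ such that $\rho_A(X,k,M)\le M$ for all instances $(X,k)$ with $X\in\mathcal X$.*

*Moreover, if $X$ is $D$-good and $\Phi^*_j(X)\le\Phi^*_j(Y)\le B\Phi^*_j(X)$ for all $j$, then $Y$ is $D'$-good for some $D'$ depending only on $D$ and $B$.*

Here $X$ and $Y$ may have different sizes and dimensions. In particular, goodness survives bounded reweighting and bounded distortion of the distances.

The proofs also show that the main features of the construction in [5] are unavoidable. A bad instance must contain exponentially many, exponentially tight clusters with comparable merging costs.

**Corollary 3.** *There is a constant $c>0$ such that the following holds for $r\ge1/c$ and $M\ge1$. Suppose k-means++ achieves ratio at most $r$ on $(X,k)$ with probability less than $e^{-M/c}$. Then, for some $k\le K<2k$ and $W>0$, an optimal $K$-clustering contains at least $Me^{cr}$ disjoint pairs of clusters $P,Q$ with*

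$$cW\le\varphi(P\cup Q)\le W\qquad\text{and}\qquad\varphi(P),\varphi(Q)\le e^{-cr}W.$$

As a simple application, we obtain a bound independent of $k$ and $d$ in the smoothed model of [2].

**Corollary 4.** *Perturb $n\ge2k$ arbitrary points of $[0,1]^d$ by independent Gaussians with standard deviation $\sigma\in(0,1]$ in each coordinate. With constant probability over perturbation and seeding, the ratio of k-means++ is $O(\log(2/\sigma))$. Both constants are absolute.*

## 2 Description and Analysis of the Bad Instances

### 2.1 Reading the Elbow Curve

All logarithms are natural, and constants are not optimized. The definitions of $\tau$ and $m$ give $m<k$ and

$$m\le\tau\Phi^*_k,\qquad \tau\Phi^*_{k+i}\ge m-i,\qquad \tau\Phi^*_{k-b}\ge b\log(b/m). \tag{2}$$

If $h(M)\ge1$, then $\tau\Phi_k^*>1$, and so $m=v(\tau)\ge1$. Consequently, for $r>0$,

$$\rho_A(X,k,M)\ge1+r\quad\Longrightarrow\quad h(M)\ge1,\quad m\ge1,\quad \Lambda_A\ge r,\quad M<\tau\Phi^*_k\le m\Lambda_A/r. \tag{3}$$

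Consider an optimal $K$-clustering $P_1,\dots,P_K$, where $K\ge2$ is at most the number of distinct points. Its centers $c_i$ are the centroids of the clusters, and they are distinct. Let $\delta_i$ be the distance from $c_i$ to the nearest other center, and put

$$\varphi_i=\varphi(P_i),\qquad w_i=|P_i|\,\delta_i^2,\qquad a_i=\max\{0,\;w_i/32-\varphi_i\}.$$

The *core* of $P_i$ is the open ball of radius $\delta_i/4$ around $c_i$. The cores are disjoint, and points of other clusters have distance at least $\delta_i/2$ from $c_i$. If $S$ misses the core, then $\delta_i^2/16\le2\,\mathrm{dist}(x,S)^2+2\|x-c_i\|^2$ for every $x$. Summing over $P_i$ gives

$$\Phi(P_i,S)\ge a_i. \tag{4}$$

This holds in particular if $S\subseteq X$ leaves $P_i$ *uncovered*, meaning that it contains no point of $P_i$.

We also need a standard way of deleting centers. Join every center to a nearest other center, breaking ties by a fixed order on the pairs. The resulting graph is a forest, so it has a 2-coloring. Any $n$ clusters therefore include $\lceil n/2\rceil$ of one color. Every subset $I$ of these can be reassigned to the neighboring centers, which gives

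$$\Phi^*_{K-|I|}\le\Phi^*_K+\sum_{i\in I}w_i. \tag{5}$$

**Lemma 5.** *Let $K\ge k$, $t>0$, and $\mu\ge\max\{u(t),\,K-k,\,t\Phi^*_K\}$. For every $y\ge0$, at most $132\mu e^{64y}$ clusters satisfy $ta_i\le y$. Moreover, $\sum_ie^{-128ta_i}\le264\mu$.*

*Proof.* Let $n=n(y)$ be the number of these clusters. We may assume $n>132\mu$. Put $p=\lceil n/2\rceil$ and $b=p-(K-k)$, so that $b\ge p/2\ge n/4>33\mu$. By (5) and $w_i\le32(a_i+\varphi_i)$,

$$t\Phi^*_{k-b}\le33\mu+32py\le b(1+64y).$$

Thus $\mu\ge u(t)\ge be^{-1-64y}$, and $n\le4e\mu e^{64y}$. The sum equals $\int_0^\infty128e^{-128y}n(y)\,dy\le264\mu$. ∎

**Lemma 6.** *Let $K\ge k$ and $1\le b<k$. There are at least $b/4$ disjoint pairs of clusters with $\varphi(P_i\cup P_j)\le20\,\Phi^*_{k-b}/b$.*

*Proof.* Let $S$ be an optimal set of $k-b$ centers. Assign all of $P_i$ to a point of $S$ nearest to $c_i$. This costs

$$\varphi_i+|P_i|\,\mathrm{dist}(c_i,S)^2\le3\varphi_i+2\Phi(P_i,S),$$

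which sums to at most $5\Phi^*_{k-b}$. Pair up clusters assigned to the same point. At most $k-b$ clusters remain single, so there are at least $b/2$ pairs. At most $b/4$ of them cost more than $20\Phi^*_{k-b}/b$. ∎

Choose $i$ attaining the minimum in $v(\tau)$ and set $K=k+i$. We call an optimal $K$-clustering *balanced*. It satisfies $K-k\le m$ and $\tau\Phi^*_K\le m$, so Lemma 5 applies with $t=\tau$ and $\mu=m$.

**Lemma 7.** *If $\Lambda_A\ge16$, then there is an $R\ge\Lambda_A$ such that a balanced clustering has at least $me^R/8$ disjoint pairs of clusters with*

$$\tau\varphi(P_i\cup P_j)\le20AR,\qquad \tau a_i,\ \tau a_j>R/128,\qquad \tau\varphi_i,\ \tau\varphi_j\le16e^{-R}.$$

*Proof.* Let $b$ attain the maximum in $u(\tau/A)$ and put $R=\log(b/m)$. Then $R-\tau\Phi^*_{k-b}/(Ab)=\Lambda_A$. Hence $R\ge\Lambda_A$ and $\tau\Phi^*_{k-b}/b\le AR$, and Lemma 6 gives at least $b/4$ pairs with the first property. By Lemma 5, at most $132me^{R/2}\le b/16$ of them violate the second. Since $\sum_i\tau\varphi_i\le m$, at most $b/16$ violate the third. ∎

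### 2.2 Passing to Continuous Time

We use the exponential race of Makarychev, Reddy, and Shan [8]. The first center is drawn at time $0$. Afterwards, each point becomes a center at a rate equal to its current cost. The sequence of centers is that of k-means++. Let $S_t$ be the set of centers at time $t$, let $N_t=|S_t|$, and let $T_j$ be the time of the $j$th center.

Given a partition $P_1,\dots,P_K$ of $X$, a center is *wasted* if it falls into a part that is already covered. In the *frugal process*, all points of covered parts are inactive and have rate $0$, so no center is wasted. In either process, the total rate of a set of points never increases. Let $U_i(t)=\Phi(P_i,S_t)$ if $P_i$ is uncovered at time $t$, and $U_i(t)=0$ otherwise.

The only external result we need is the following.

**Fact** ([3, Lemma 3.1], [8, Lemma 4.1]). *If $c$ is uniform in $G$, then $\mathbf E\,\Phi(G,\{c\})=2\varphi(G)$. If $S$ is any nonempty set of centers and $c\in G$ is drawn with probability proportional to its cost, then $\mathbf E\,\Phi(G,S\cup\{c\})\le5\varphi(G)$.*

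Apply this to the active points of a set $G\subseteq X$. In both processes, the rate of $G$ just after it receives its first center has conditional expectation at most $5\varphi(G)$.

**Lemma 8.** *The following hold in both processes for every $t>0$.*

*(a) The expected number of centers drawn from $G\subseteq X$ up to time $t$, not counting the first, is at most $5t\varphi(G)$.*

*(b) Let $G_1,\dots,G_n\subseteq X$ be disjoint with $\varphi(G_i)\le y$, and let $q=e^{-10ty}$. With probability at least $1-e^{-nq/8}$, at least $nq/8$ of these sets contain at most one center at time $t$.*

*(c) There are independent exponential variables $E_i$ of mean $1$ with $tU_i(t)\le E_i$ for all $i$. This also holds if the process starts from an arbitrary nonempty set of centers.*

*Proof.* Part (a) follows from the preceding remark, because rates never increase.

For (b), define $f_i(s)$ for $s\le t$ as follows.

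- If $G_i$ has no center, then $f_i(s)=1-q/4$.
- If $G_i$ has exactly one center, and its rate just after receiving it was at most $10y$, then $f_i(s)=1-\frac12e^{-10y(t-s)}$.
- Otherwise $f_i(s)=1$.

By Markov's inequality, the first center in $G_i$ leads to the second case with probability at least $1/2$. It therefore does not increase $f_i$ in expectation. In the second case, $f_i$ decreases at speed $5ye^{-10y(t-s)}$ and jumps by $\frac12e^{-10y(t-s)}$ at rate at most $10y$. A new center affects at most one $f_i$, so $\prod_if_i$ is a supermartingale.

If $V$ sets contain at most one center at time $t$, then $\prod_if_i(t)\ge2^{-V}$. Hence $\mathbf E\,2^{-V}\le e^{-nq/4}$, and Markov's inequality gives (b).

For (c), realize the process so that an initially uncovered part $P_i$ receives its first center when its integrated rate reaches $E_i$. If it is uncovered at time $t$, this integral is at least $tU_i(t)$. ∎

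### 2.3 The Upper Bound

We first prove part 1 of Theorem 1 for $X$ itself. Set

$$A_0=10^6,\quad \Lambda=\Lambda_{A_0},\quad h=h(M),\quad \ell=\min\{m,h\},\quad t_1=256\tau,\quad t_0=t_1/A_0,\quad\theta=A_0\Lambda/\tau.$$

If $h>m$, we use a balanced clustering and the ordinary process. If $h\le m$, we use an optimal clustering with $K=k+h$ parts and the frugal process; then $\tau\Phi^*_K\le M$. In both cases $K-k\le\ell$.

Let $H$ be the sum, over the clusters covered by time $t_1$, of their costs just after they were covered. We claim that each of the following events fails with probability at most $1/10$.

- (E1) $H\le50\Phi^*_K$.
- (E2) At most $12800\,\ell$ centers are wasted up to time $t_1$.
- (E3) $\sum_iU_i(t_1)\le30\Phi^*_k$.
- (E4) $\sum_i(U_i(t_0)-\theta)_+\le30A_0\Phi^*_k$.
- (E5) $N_{t_0}\le k$.

For (E1), use the Fact and Markov's inequality. Event (E2) is certain in the frugal process. In the ordinary process, Lemma 8(a) bounds the expected waste by $5t_1\Phi^*_K\le1280m=1280\ell$.

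For (E3) and (E4), Lemma 8(c) and (4) give $\Pr[U_i(t)>y]\le e^{-t\max\{y,a_i\}}\le e^{-t(y+a_i)/2}$ for $y\ge0$. Take $t=256s$, integrate over $y\ge z$, and apply Lemma 5 at time $s$. For $z\ge 0$ and every $\mu$ allowed in that lemma, we get

$$\mathbf E\sum_i\bigl(U_i(256s)-z\bigr)_+\le\frac{3\mu}{s}\,e^{-sz}.$$

By (2), we may choose $(s,z,\mu)$ as $(\tau,\,0,\,\tau\Phi^*_k)$ or as $(\tau/A_0,\,\theta,\,e^\Lambda\tau\Phi^*_k)$. The two expectations are then at most $3\Phi^*_k$ and $3A_0\Phi^*_k$, as required.

It remains to treat (E5). If $h=0$, the frugal process never has more than $k$ centers. Otherwise $m\ge1$. Let $b$ attain the maximum in $u(\tau)$ and put $R=\tau\Phi^*_{k-b}/b$, so that $b=me^R$.

If $R\le12$, apply Lemma 8(a) to the parts of an optimal $(k-b)$-clustering. This gives

$$\Pr[N_{t_0}>k]\le5t_0\Phi^*_{k-b}/b=1280R/A_0<1/10.$$

If $R>12$, apply Lemma 8(b) to the pairs of Lemma 6, for which $q\ge e^{-R/2}$. With probability at least $1-e^{-12}$, at least $me^{R/2}/32\ge12m$ clusters are uncovered at time $t_0$. With probability at least $0.99$, at most $m$ centers have been wasted by then. Together these give $N_{t_0}\le K-12m+m<k$. The claim follows.

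So all five events occur with probability at least $1/2$. Suppose they do. If $N_{t_1}<k$, then (E1) and (E3) show that the potential is already at most $80\Phi^*_k$, and further centers only lower it. Otherwise the first $k$ centers include $S_{t_0}$ by (E5). By (E2), they leave at most $K-k+12800\ell\le12801\ell$ clusters uncovered. Therefore

$$\Phi_k\le50\Phi^*_k+12801\,\ell\theta+30A_0\Phi^*_k=O\bigl(\rho_{A_0}(X,k,M)\bigr)\cdot\Phi^*_k.$$

In the frugal case we must return to the ordinary process. The five events depend only on the path up to time $t_1$. On paths without waste, the density of the ordinary process with respect to the frugal one is

$$\exp\Bigl(-\int_0^{t_1}\sum_{P_i\text{ covered at time }s}\Phi(P_i,S_s)\,ds\Bigr)\ge e^{-t_1H}.$$

On (E1) this is at least $e^{-12800M}$. Hence there is an absolute constant $C$ with

$$\Pr\bigl[\Phi_k\le C\rho_{A_0}(X,k,M)\,\Phi^*_k\bigr]\ge e^{-CM}. \tag{6}$$

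In Appendix A we verify that, whenever $\Phi^*_j(X)\le\Phi^*_j(X')\le B\Phi^*_j(X)$ for all $j$,

$$\rho_A(X',k,BM)\le B^3\rho_{AB}(X,k,M). \tag{7}$$

Every $B$-copy $X'$ satisfies this hypothesis, and $\rho_A$ is nondecreasing in $A$. Applying (6) to $X'$ with $BM$ in place of $M$ proves part 1 of Theorem 1.

*Proof of Corollary 3.* Take $A$ from part 1 for $B=1$, and let $c$ be small enough. The hypothesis forces $A\rho_A(X,k,M)>r$, so $\rho_A-1\ge r/(2A)\ge16$. By (3), Lemma 7 applies with $R\ge r/(2A)$ and $M\le mR$. It gives at least $Me^R/(8R)\ge Me^{R/2}$ pairs. Each of them satisfies

$$\varphi(P_i\cup P_j)\ge\frac{|P_i||P_j|}{|P_i|+|P_j|}\|c_i-c_j\|^2\ge\frac{\min\{w_i,w_j\}}{2}\ge\frac{R}{8\tau}.$$

Now take $W=20AR/\tau$. ∎

### 2.4 Which Points to Repeat?

We turn to part 2 of Theorem 1. The idea is to leave some of the pairs of Lemma 7 unchanged and to speed up everything else. Set

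$$\varepsilon=\frac1{1600A},\qquad t^*=\varepsilon\tau,\qquad B_0=\lceil10^5/\varepsilon\rceil,\qquad B=512B_0.$$

For the pairs of Lemma 7, Lemma 8(b) applies at time $t^*$ with $q=e^{-R/8}$.

Write $\rho=\rho_A(X,k,M)$. Ratios are at least $1$, so we may assume $\rho>B$. By (3), we then have $m\ge1$ and $h(M)\ge1$, and Lemma 7 applies with $M\le mR$. Select $n=\lceil me^{R/2}\rceil$ of its pairs. Call their $2n$ clusters *slow*, and let $Y$ be their union. Then

$$\sum_{i\text{ slow}}\tau\varphi_i\le64me^{-R/2}\le m/6. \tag{8}$$

Let $X'$ arise by repeating every point of $X\setminus Y$ exactly $B_0$ times. We run the ordinary process on $X'$, while $\Phi$ and $\Phi^*_j$ continue to refer to $X$. Put $g=\min\{h(M),\lceil m/2\rceil\}$ and $L=M+m$. Then $g\le m$. The definition of $h$ and (2) give

$$\tau\Phi^*_{k+g-1}\ge\max\{M,m/2\}\ge L/3. \tag{9}$$

We show in three steps that, with probability at least $1-e^{-M}$, the first $k$ centers miss at least $g$ slow cores. Each step fails with probability at most $e^{-M-2}$.

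*Step 1: Slow clusters survive.* We have $nq/8\ge me^{3R/8}/8\ge mR+2\ge\max\{g,M+2\}$. By Lemma 8(b), at least $g$ slow clusters are uncovered at time $t^*$, except with probability $e^{-M-2}$.

*Step 2: Most other clusters are covered early.* An uncovered cluster that is not slow has rate at least $B_0a_i$, and $B_0t^*/2\ge128\tau$. By Lemmas 8(c) and 5, the number of such clusters at time $t^*/2$ is dominated by a sum of independent indicators with mean at most $264m$. It exceeds $500L$ with probability at most $\exp(264(e-1)m-500L)\le e^{-M-2}$.

*Step 3: The remaining points use up the centers.* Let $Z_t$ be $2n$ plus the number of centers outside the slow cores. After a successful Step 2 we have $Z_{t^*/2}\ge k-500L$. As in [5], we compare the process with a chain that only moves upwards.

Replace the centers inside slow cores by the $2n$ slow centroids. This leaves at most $Z_t$ centers. If $x\in X\setminus Y$ and $z$ lies in the core of a slow cluster $P_i$, then $\|x-c_i\|\le2\|x-z\|$. With (8), this gives

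$$\Phi^*_{Z_t}\le4\,\Phi(X\setminus Y,S_t)+\frac{m}{6\tau}.$$

Every center drawn outside $Y$ increases $Z_t$. By (9), $Z_t$ therefore increases at rate at least $B_0L/(24\tau)$ as long as $Z_t<k+g$. Over the interval $[t^*/2,t^*]$, this rate integrates to at least $2000L$, while $501L$ increments suffice to reach $k+g$. A Poisson variable of mean $2000L$ is at most $501L$ with probability at most

$$\exp\bigl(501L-2000(1-1/e)L\bigr)\le e^{-M-2}.$$

Outside this failure event, $Z_{t^*}\ge k+g$.

Suppose all three steps succeed. If $T_k\le t^*$, then Step 1 shows that $g$ slow cores are missed. If $T_k>t^*$, then at least $k+g-2n$ of the first $k$ centers lie outside the slow cores. At most $2n-g$ lie inside, and again $g$ cores are missed. By (4), the final potential is at least

$$\frac{gR}{128\tau}\ge\frac{\min\{m,h(M)\}\,\Lambda_A}{256\tau}=\frac{\rho-1}{256}\,\Phi^*_k.$$

The optimum of $X'$ is at most $B_0\Phi^*_k$, so the ratio is at least $\rho/B$. Theorem 1 is proved.

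### 2.5 How to Choose k?

In Theorem 2, condition 2 implies condition 1 by Theorem 1; the case $k=1$ follows from the Fact. Once the equivalence is established, the last assertion follows by applying it, together with (7), to the class of all $D$-good sets. It remains to show that condition 1 implies condition 2.

We can no longer change the point set, so we vary the number of centers. Suppose $X$ is good although $\rho_A$ is huge for some $k$. We will find many long, nearly linear stretches in the elbow curve. On a good set the process needs time $\Omega(\tau)$ to traverse each of them, but only $O(\tau)$ time is available in total.

The stretches are located by the Lagrangian relaxation familiar from [6]. Say that $\kappa$ is *optimal at price* $\lambda>0$ if it minimizes $\Phi^*_j+\lambda j$ over $j\ge1$.

**Lemma 9.** *Let $X$ be $D$-good, and let $\kappa$ be optimal at price $\lambda$ with $\nu:=\Phi^*_\kappa/\lambda\ge1$. Suppose that*

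$$t\lambda\ge14000D^2\qquad\text{and}\qquad\Pr[\Phi(X,S_t)\le D\Phi^*_\kappa]\le\frac1{5D}.$$

*If $\kappa'$ is optimal at price $\lambda'=130D\lambda$, then*

$$\kappa-\kappa'\ge\nu e^{t\lambda/256},\qquad\Phi^*_{\kappa'}\ge\lambda',\qquad\sum_{j=\kappa'}^{\kappa-1}\frac1{\Phi^*_j}\ge\frac{t}{17000D}.$$

*Proof.* Since $\Phi(X,S_t)\le\Phi_1$, the hypotheses exclude $\kappa=1$. Take an optimal $\kappa$-clustering. Deleting $c_i$ costs at most $w_i$, so optimality at price $\lambda$ gives $w_i\ge\lambda$ for all $i$.

Call a cluster *heavy* if $a_i>2D\lambda$. Call it *light* if it is not heavy and $\varphi_i\le\lambda/64$. At most $64\nu$ clusters are neither. Light clusters satisfy $a_i\ge\lambda/64$ and $w_i\le65D\lambda$. We claim that the number $n$ of light clusters is at least $\nu e^{t\lambda/128}$.

Assume otherwise, and consider time $t/2$. By Lemma 8(c) and (4), the expected number of uncovered clusters that are not heavy is at most $65\nu$. The expected sum of $\varphi_i$ over uncovered heavy clusters is at most $e^{-Dt\lambda}\Phi^*_\kappa$. Except with probability $2/(5D)$, these two quantities are at most $325D\nu$ and $\Phi^*_\kappa/4$. Condition on such a history.

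Let $Z_s$ be $N_s$ plus the number of uncovered heavy clusters. It never decreases, and $Z_{t/2}\ge\kappa-325D\nu$. It increases at a rate equal to the potential outside the uncovered heavy clusters. Adding the centroids of those clusters to $S_s$ shows that this rate is at least $\Phi^*_{Z_s}-\Phi^*_\kappa/4$ for $s\ge t/2$.

Put $g=\lceil\nu/2\rceil\le\nu$. Optimality gives $\Phi^*_{\kappa+g-1}\ge\Phi^*_\kappa-(g-1)\lambda\ge\Phi^*_\kappa/2$. So the rate is at least $\Phi^*_\kappa/4$ until $Z_s$ reaches $\kappa+g$, which takes expected time at most $1304D/\lambda$. By Markov's inequality, $Z_t\ge\kappa+g$ except with probability $1/(5D)$.

Altogether, with probability at least $1-4/(5D)$ we have both $Z_t\ge\kappa+g$ and $\Phi(X,S_t)>D\Phi^*_\kappa$. If $T_\kappa\le t$, the second inequality gives $\Phi_\kappa>D\Phi^*_\kappa$. If $T_\kappa>t$, the first shows that $g$ heavy clusters are uncovered at time $T_\kappa$, so $\Phi_\kappa>2D\lambda g\ge D\Phi^*_\kappa$. This contradicts goodness and proves the claim.

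Let $p=\lceil n/2\rceil$. By (5),

$$\Phi^*_{\kappa-j}\le\Phi^*_\kappa+65D\lambda j\qquad\text{for }0\le j\le p. \tag{10}$$

Adding the optimality inequalities for $\kappa$ and $\kappa'$ shows $\kappa'\le\kappa$. Hence

$$\Phi^*_\kappa+\lambda'\kappa'\le\Phi^*_{\kappa'}+\lambda'\kappa'\le\Phi^*_\kappa+65D\lambda p+\lambda'(\kappa-p).$$

This gives $\kappa-\kappa'\ge J:=\lceil p/2\rceil\ge\nu e^{t\lambda/128}/4$, which implies the first assertion. The second follows from $\Phi^*_{\kappa'}\ge\lambda(\kappa-\kappa')$. For the third, (10) yields

$$\sum_{j=\kappa'}^{\kappa-1}\frac1{\Phi^*_j}\ge\sum_{j=1}^{J}\frac1{65D\lambda(\nu+j)}\ge\frac{\log(J/(2\nu))}{65D\lambda}\ge\frac{t}{17000D}.\qquad∎$$

Now fix $A$ and $D$, and keep $\varepsilon$ and $t^*=\varepsilon\tau$ from Section 2.4. Choose $M\ge14000D^2/\varepsilon$ such that $e^{\varepsilon y/256}\ge1100y$ for all $y\ge M$. Choose an integer $s>256\cdot17000D^3/\varepsilon$. Finally, let $r\ge4M(130D)^s$ be sufficiently large. These numbers depend only on $A$ and $D$.

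Suppose that $X$ is $D$-good and that $\rho_A(X,k,M)\ge1+r$ for some $k$. Put $y_0=\tau\Phi^*_k/m\ge1$. By (3), we have $m\ge1$ and $\tau\Phi^*_k>M$, and Lemma 7 applies with $R\ge ry_0$.

*The potential is still large at time $t^*$.* By Lemmas 7 and 8(b), with probability at least $1-1/(5D)$, at least $me^{7R/8}/64$ clusters with $\tau a_i>R/128$ are uncovered at time $t^*$. Then $\tau\Phi(X,S_{t^*})\ge me^{3R/4}$.

Let $\kappa$ be optimal at a price $\lambda\le R/(2\tau)$, and put $j=\max\{0,k-\kappa\}$. Then $\tau\Phi^*_\kappa\le my_0+jR/2$. If $j\ge m$, then (2) gives $\log(j/m)\le y_0+R/2\le2R/3$. In all cases, therefore,

$$D\tau\Phi^*_\kappa\le DmRe^{2R/3}<me^{3R/4}.$$

So the probability hypothesis of Lemma 9 holds for $t=t^*$ at every such price.

*A first price.* Let $\kappa_0$ be optimal at price $\lambda^*=2M\Phi^*_k/m$. Comparison with $k$ gives $\kappa_0\le k+m/(2M)$. If $m<2M$, this means $\kappa_0\le k$. If $m\ge2M$, we use (2). In either case,

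$$\tau\Phi^*_{\kappa_0}\ge\max\{M,m/2\}.$$

Put $\lambda_0=\min\{\lambda^*,\Phi^*_{\kappa_0}\}$. Then $\kappa_0$ is also optimal at price $\lambda_0$: lowering the price cannot favor fewer centers, and at price $\Phi^*_{\kappa_0}$ additional centers cannot pay off. Moreover, $M\le\tau\lambda_0\le2My_0$.

*Raising the price.* For $i\ge1$, let $\kappa_i$ be optimal at price $\lambda_i=(130D)^i\lambda_0$. We have $\tau\lambda_s\le R/2$, so Lemma 9 applies successively to $\kappa_0,\dots,\kappa_s$. Its first application gives

$$\kappa_0-\kappa_1\ge\frac m2\cdot\frac{e^{\varepsilon\tau\lambda_0/256}}{\tau\lambda_0}\ge550m,$$

and thus $\kappa_1\le k-549m$. The other $s$ applications concern disjoint ranges of indices below $\kappa_1$. Goodness implies $\mathbf E[1/\Phi_j]\ge1/(D^2\Phi^*_j)$, and therefore

$$\mathbf E\,T_{\kappa_1}=\sum_{j<\kappa_1}\mathbf E\Bigl[\frac1{\Phi_j}\Bigr]\ge\frac{s\,\varepsilon\tau}{17000D^3}>256\tau. \tag{11}$$

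On the other hand, start from any nonempty set of centers in $X$ and wait for time $128\tau$. By Lemmas 8(c) and 5, the expected number of uncovered clusters of the balanced clustering is then at most $264m$. With probability at least $1/2$, there are at least $k-528m\ge\kappa_1$ centers. Repeating this argument gives $\mathbf E\,T_{\kappa_1}\le256\tau$, which contradicts (11).

Thus $\rho_A(X,k,M)<1+r$ for all $k$. Since $\rho_A$ is nonincreasing in $M$, condition 2 holds with $\max\{M,1+r\}$. Theorem 2 is proved.

## 3 Conclusion

Whether k-means++ achieves a constant ratio with constant probability for all $k$ is decided by the elbow curve, and constant factors in that curve do not matter. For a single $k$, the curve determines the benefit of any number of restarts, up to constants and bounded repetition of points.

Two questions remain. First, we have not characterized the expected ratio, which can be dominated by rare, very expensive runs. Second, the proof of (11) needs a constant success probability. We do not know whether Theorem 2 has an analogue for success probability $1/\mathrm{poly}(k)$ that avoids copies.

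## A Inequality (7)

Primes denote quantities belonging to $X'$. The hypothesis gives

$$u(Bt)\le u'(t)\le u(t),\qquad v(t)\le v'(t)\le v(Bt)\le Bv(t).$$

Comparing $u'$ and $v'$ at $\tau/B$ and at $\tau$ yields $\tau/B\le\tau'\le\tau$. It follows that

$$m/B\le m'\le Bm,\qquad h'(BM)\le h(M),\qquad\Lambda'_A\le\Lambda_{AB}+\log B,\qquad\tau'\Phi^*_k(X')\ge\tau\Phi^*_k/B.$$

Insert these bounds into (1) and use $m\le\tau\Phi^*_k$. With $\rho=\rho_{AB}(X,k,M)$, we obtain

$$\rho_A(X',k,BM)\le1+B^2(\rho-1)+B^2\log B\le B^3\rho.$$

## B Repetitions Matter for a Single k

Let $n$ be large, $\ell=\lfloor n^{1/4}\rfloor$, and $\eta=1/(8\log n)$. On the line, place $n$ *wide* pairs of points at squared distance $1$ and $2\ell$ *narrow* pairs at squared distance $\eta$. Let $k=2n+3\ell$. Put the pairs so far apart that $\Phi^*_k=\ell\eta/2$ and that, with probability $1-o(1)$, the first $n+2\ell$ centers hit every pair once.

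Restart the clock at that moment. The pairs are now completed at independent exponential times, with rates $1$ and $\eta$. The seeding ends when $\ell$ pairs are incomplete. All statements below hold with probability $1-o(1)$.

At time $2\log n$, all wide pairs are complete, while $(2e^{-1/4}+o(1))\ell>\ell$ narrow pairs are not. So the final potential is $\ell\eta$, and the ratio is $2$.

Now repeat each point of a narrow pair 32 times. The narrow rate becomes $4/\log n$, and the optimum is at most $2\ell/\log n$. At time $\frac12\log n$, there are $(1+o(1))\sqrt n>\ell$ incomplete wide pairs and $(2e^{-2}+o(1))\ell<\ell/2$ incomplete narrow pairs. So at least $\ell/2$ wide pairs are incomplete at the end, and the ratio is at least $\frac14\log n$.

## C Perturbed Instances

We first show that, for all $A$ and $M$,

$$\rho_A(X,k,M)\le3+\log Q,\qquad\text{where }Q=\Phi^*_{\lceil k/2\rceil}/\Phi^*_k. \tag{12}$$

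Put $b=\lfloor k/2\rfloor$, $z=\log(b/m)$, and $\beta=m/(\tau\Phi^*_k)\le1$. Since $u\le k-1\le2b$, we have $\rho_A\le1+\beta(z+1)$. This settles the case $z<1$. Otherwise (2) gives $1\le z\le Qe^{-z}/\beta$. Hence $\beta z\le\beta\log(Q/\beta)\le1+\log Q$, which proves (12).

By (6) with $M=1$, Corollary 4 follows if $Q=O(\sigma^{-2})$ with probability at least $1/2$.

For the numerator of $Q$, let $q=\lfloor\lceil k/2\rceil^{1/d}\rfloor$. The set $\{\tan(\pi i/q):i\in\mathbb Z,\ |i|<q/2\}$ has at most $q$ elements, and every real $y$ is within $\pi(1+y^2)/q$ of it. Use its $d$-fold product as the set of centers. The perturbed coordinates have bounded fourth moments, so $\mathbf E\,\Phi^*_{\lceil k/2\rceil}=O(ndk^{-2/d})$. By Markov's inequality, a bound of this order holds with probability at least $3/4$.

For the denominator, let $\gamma=4^{-8}$ and $r^2=\gamma^2d\sigma^2k^{-2/d}/e$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. So a perturbed point lies within distance $r$ of one of $k$ given points with probability at most $\gamma^d\le\gamma$.

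By the Fact, some $k$ data points have potential at most $2\Phi^*_k$. If $\Phi^*_k<nr^2/8$, then at least $n/4$ of the other $n-k\ge n/2$ points lie within distance $r$ of them. A union bound over the two subsets shows that this has probability at most $4^n\gamma^{n/4}\le1/4$. Thus $\Phi^*_k=\Omega(nd\sigma^2k^{-2/d})$ with probability at least $3/4$, and Corollary 4 follows.
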